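# UCQ-to-CQ Expressibility in Ontology-Based Data Access: Undecidable in DL-Lite$_\mathcal{R}$, 2ExpTime-Complete in $\mathcal{ELH}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In ontology-based data access, a conjunctive query (CQ) over the ontology is typically answered by translating it into a union of CQs (UCQ) over the sources. We ask when this translation can be reversed: is a given source UCQ expressible as a single target CQ? We consider GAV mappings, and target queries may use all symbols of the ontology. When the target may be a union, the problem is known to be $\Pi^p_2$-complete in DL-Lite. We show that for a single CQ it is undecidable in DL-Lite with role inclusions, even for one fixed specification and unions of two rooted path queries. With one number restriction and unique names, a single source CQ suffices. The problem is also undecidable in $\mathcal{ELI}$. It is coNExpTime-complete without an ontology and 2ExpTime-complete in $\mathcal{EL}$ and $\mathcal{ELH}$, where smallest target CQs are of triple exponential size in the worst case.

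## 1 Introduction

Ontology-based data access (OBDA) connects data sources to an ontology through mappings. One of its attractions is that a short CQ over the ontology can stand for a long UCQ over the sources. When an existing source UCQ is to be moved to the ontology, it is thus natural to ask whether the union can be made to disappear.

Lutz, Marti, and Sabellek (2018), henceforth LMS, study whether a source query $q_s$ has a *realization*, that is, a target query with the same answers on all source databases. They prove that UCQ-to-UCQ expressibility is $\Pi^p_2$-complete in DL-Lite and 2ExpTime-complete between $\mathcal{EL}$ and $\mathcal{ELHI}$, and that the same holds for verifying a given candidate. The key is that there is a canonical candidate, the image $\mathbf M(q_s)$ of $q_s$ under the mappings. It is small and does not depend on the ontology.

Since $\mathbf M(q_s)$ is a CQ whenever $q_s$ is, this approach covers three of the four ways to combine CQs and UCQs as source and target languages. It does not cover UCQ-to-CQ expressibility. Later work, in which realizations are called perfect abstractions, has considered UCQs and richer target languages (Cima et al. 2022; Cima, Poggi, and Lenzerini 2023; Leclère, Mugnier, and Pérution-Kihli 2025). To our knowledge, the fourth combination has remained open.

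The aim of this paper is to show that the results of LMS cannot be extended to it, and to determine what holds instead. We use GAV mappings and assume, as usual, that the answer variables of source queries occur in atoms. Our results are in the last two columns below.

| Ontology | UCQ-to-UCQ (LMS) | UCQ-to-CQ | Size of smallest CQ realizations |
|---|---|---|---|
| empty | $\Pi^p_2$-complete | coNExpTime-complete | at most exponential |
| $\mathcal{EL}$, $\mathcal{ELH}$ | 2ExpTime-complete | 2ExpTime-complete | triple exponential (tight) |
| DL-Lite$_\mathcal{R}$ | $\Pi^p_2$-complete | undecidable | no computable bound |
| $\mathcal{ELI}$, $\mathcal{ELHI}$ | 2ExpTime-complete | undecidable | no computable bound |

All our lower bounds hold for fixed ontologies. Two points deserve emphasis. First, DL-Lite$_\mathcal R$ and $\mathcal{EL}$ trade places, with the logic that underlies OWL 2 QL becoming the undecidable one. This happens even when the whole specification is fixed and its mappings only copy relations. Second, the phenomenon also limits the CQ-to-CQ problem that LMS do solve. Under unique names, adding a single inclusion $({\geq}2\,t)\sqsubseteq A$ to DL-Lite$_\mathcal R$ takes that problem from $\Pi^p_2$ to undecidable. Our results also provide a setting, asked for by LMS, in which realizations have to exploit the ontology.

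The closest earlier work is on query-by-example (QBE), where one seeks a CQ that separates finitely many positive examples from finitely many negative ones. We take from it the use of direct products (Willard 2010; ten Cate and Dalmau 2015), and of products of universal models (Gutiérrez-Basulto, Jung, and Sabellek 2018). That such products can cause undecidability was discovered for $\mathcal{ELI}$ by Funk et al. (2019); see also (Jung, Lutz, and Wolter 2020). Our result for $\mathcal{ELI}$ is to be expected in that light. Expressibility differs from QBE in that every database on which the source query fails acts as a negative example. To handle this, we adapt the technique of Chaudhuri and Vardi (1997) for containment of Datalog programs in UCQs.

Three technical proofs are given in the appendix.

## 2 Preliminaries

*Databases and Queries.* A *database* $D$ is a finite set of facts, and $\mathsf{adom}(D)$ is its set of constants. We view a CQ as a finite structure with a tuple of answer variables, in which repetitions are allowed. Source CQs have at least one atom, and each of their answer variables occurs in an atom. As in LMS, this is not required of target CQs. A CQ is *rooted* if every variable is connected to an answer variable.

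We write $I\to J$ if there is a homomorphism from $I$ to $J$ that preserves distinguished tuples, if any. A structure maps to a direct product iff it maps to every factor.

*Ontology-Based Data Access.* We use the standard definitions of $\mathcal{EL}$ and of its extensions with role inclusions ($\mathcal H$) and inverse roles ($\mathcal I$). A *DL-Lite$_\mathcal R$-ontology* consists of inclusions $r\sqsubseteq s$, $r\sqsubseteq s^-$, and $B\sqsubseteq B'$, where $B,B'$ are concept names or of the form $\exists r$ or $\exists r^-$. We need no negative inclusions, so this is a fragment of both $\mathcal{ELHI}$ and the dialect DL-Lite$^{\mathcal R}_{\mathsf{horn}}$ used by LMS.

An *ABox* is a database over concept and role names. For a tuple $\mathbf a$ over $\mathsf{adom}(\mathcal A)$, we write $\mathcal A,\mathcal O\models q(\mathbf a)$ if $q\to(\mathcal I,\mathbf a)$ for all models $\mathcal I$ of $\mathcal A$ and $\mathcal O$. As in LMS, constants are interpreted as themselves, so names are unique.

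For every $\mathcal{ELHI}$-ontology $\mathcal O$, a non-empty ABox $\mathcal A$ has a *universal model* $\mathcal U(\mathcal A)$. This is a model of $\mathcal A$ and $\mathcal O$ such that every homomorphism from $\mathcal A$ to a model of $\mathcal O$ extends to $\mathcal U(\mathcal A)$.

A *GAV mapping* is a rule whose body is a conjunction of source atoms and whose head is $A(x)$, $r(x,y)$, or $r(x,x)$, with variables from the body. Applying a set $\mathbf M$ of mappings to $D$ gives the ABox $\mathbf M(D)$. An *OBDA specification* $\mathcal S=(\mathcal O,\mathbf M,\mathbf S)$ consists of an ontology, a finite set of GAV mappings, and a source schema. Target queries may use any concept and role names.

**Definition 1.** A target query $q_t$ is *complete* for a source query $q_s$ in $\mathcal S$ if $\mathbf a\in\mathsf{ans}_{q_s}(D)$ implies $\mathbf M(D),\mathcal O\models q_t(\mathbf a)$, for all $\mathbf S$-databases $D$ and tuples $\mathbf a$. It is *sound* if the converse implication holds, and a *realization* if it is both. The *UCQ-to-CQ expressibility problem* is to decide, given $\mathcal S$ and a UCQ $q_s$, whether some CQ is a realization of $q_s$. In this case, $q_s$ is *CQ-expressible*.

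**Example 2.** Let the mappings copy the unary relations $\mathsf{Prof}$, $\mathsf{Lect}$, and $\mathsf{Stud}$, and let $q_s(x)=\mathsf{Prof}(x)\vee\mathsf{Lect}(x)$. Under the empty ontology, a complete CQ can have no atoms, and so it also returns students. Under the ontology
$$\{\mathsf{Prof}\sqsubseteq\exists\mathsf{teaches},\ \mathsf{Lect}\sqsubseteq\exists\mathsf{teaches}\},$$
the CQ $\exists y\,\mathsf{teaches}(x,y)$ is a realization. A stronger ontology can thus make more queries CQ-expressible. LMS show that this never happens for UCQ-expressibility.

## 3 Characterizations

Let $\mathcal S=(\mathcal O,\mathbf M,\mathbf S)$ with $\mathcal O$ in $\mathcal{ELHI}$, and let $q_s=q_1\vee\dots\vee q_k$, where $q_i$ has answer tuple $\mathbf x_i$. Viewing $q_i$ as a database, put $\mathcal A_i=\mathbf M(q_i)$.

If a variable from $\mathbf x_i$ is missing from $\mathcal A_i$, then no query is complete. If $q_s$ is Boolean and some $\mathcal A_i$ is empty, then every complete query is unsound on the empty database. Both cases can be recognized in exponential time, and we exclude them from now on. Let
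$$\mathcal P=\mathcal U(\mathcal A_1)\times\dots\times\mathcal U(\mathcal A_k),$$
and let $\mathbf p$ be the tuple in $\mathcal P$ whose $i$-th projection is $\mathbf x_i$.

**Theorem 3.** *A CQ $q_t$ is complete for $q_s$ iff $q_t\to(\mathcal P,\mathbf p)$. Moreover, let $\mathcal P_0\subseteq\mathcal P_1\subseteq\cdots$ be finite substructures of $\mathcal P$ that contain $\mathbf p$ and have union $\mathcal P$. Then $q_s$ is CQ-expressible iff one of the CQs $(\mathcal P_m,\mathbf p)$ is sound, and every sound one is a realization.*

*Proof.* If $q_t$ is complete, then the database $q_i$ yields $q_t\to(\mathcal U(\mathcal A_i),\mathbf x_i)$ for each $i$. Conversely, a homomorphism $q_i\to(D,\mathbf a)$ restricts to one from $\mathcal A_i$ to $\mathbf M(D)$, which extends to the universal models. Hence $(\mathcal P,\mathbf p)\to(\mathcal U(\mathbf M(D)),\mathbf a)$ whenever $\mathbf a\in\mathsf{ans}_{q_s}(D)$. This proves the first statement, and thus all $(\mathcal P_m,\mathbf p)$ are complete. Any CQ realization maps to one of them, which is then sound as well. ∎

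The next lemma is the source of most of our lower bounds. It shows that the databases on which $q_s$ fails can be made to behave like one given finite model.

**Lemma 4.** *Given an $\mathcal{ELHI}$-ontology $\mathcal O$, non-empty ABoxes $\mathcal A_1,\dots,\mathcal A_k$, and a finite model $\mathcal T$ of $\mathcal O$, one can construct in polynomial time a specification $(\mathcal O,\mathbf M,\mathbf S)$ and a Boolean UCQ $q_s$ such that, for $\mathcal P=\prod_i\mathcal U(\mathcal A_i)$,*

1. *a Boolean CQ $q_t$ is a realization of $q_s$ iff $q_t\to\mathcal P$ and $q_t\not\to\mathcal T$;*
2. *$q_s$ is CQ-expressible iff $\mathcal P\not\to\mathcal T$.*

*Proof.* Let $\mathbf y_i$ list the constants of $\mathcal A_i$, read as variables. The schema has a relation $G_i$ of arity $|\mathbf y_i|$ for each $i$, and a unary relation $L_t$ for each element $t$ of $\mathcal T$. The mappings are:

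- $G_i(\mathbf y_i)\to\alpha$ for each $\alpha\in\mathcal A_i$;
- $L_t(x)\to A(x)$ for $t\in A^{\mathcal T}$, and $L_t(x)\wedge L_{t'}(y)\to r(x,y)$ for $(t,t')\in r^{\mathcal T}$;
- $L_t(x)\wedge L_{t'}(x)\to A(x)$ and $L_t(x)\wedge L_{t'}(x)\to r(x,x)$, for $t\neq t'$ and all $A,r$ that occur in $\mathcal A_1$.

Let
$$q_s=\bigvee_i\exists\mathbf y_i\,G_i(\mathbf y_i)\ \vee\bigvee_{t\neq t'}\exists x\,(L_t(x)\wedge L_{t'}(x)).$$
The disjuncts of the first kind produce the ABoxes $\mathcal A_i$. The others produce ABoxes to which $\mathcal A_1$ maps. By Theorem 3, $q_t$ is complete iff $q_t\to\mathcal P$.

If $q_s$ fails on $D$, then $D$ has no $G_i$-facts and each constant is in exactly one $L_t$. This defines a homomorphism from $\mathbf M(D)$ to the model $\mathcal T$, so every Boolean CQ entailed by $\mathbf M(D)$ and $\mathcal O$ maps to $\mathcal T$. Conversely, $q_s$ fails on $\{L_t(t)\mid t\in\mathcal T\}$, whose ABox consists of the facts of $\mathcal T$. Thus $q_t$ is sound iff $q_t\not\to\mathcal T$. This proves Point 1. Point 2 follows by compactness, since $\mathcal T$ is finite. ∎

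**Theorem 5.** *For the empty ontology, UCQ-to-CQ expressibility is coNExpTime-complete, and CQ-expressible queries have CQ realizations of at most exponential size.*

*Proof.* It is NExpTime-complete to decide whether the product of given finite digraphs maps to another given finite digraph (ten Cate and Dalmau 2015, strengthening Willard 2010). Lemma 4 gives the lower bound.

For the upper bounds, $\mathcal P$ is of exponential size, and by Theorem 3 it suffices to test $(\mathcal P,\mathbf p)$ for soundness. If $(D,\mathbf a)$ refutes soundness, then so does a subset of $D$ that retains one match of a mapping body for each fact of $\mathcal P$ and each component of $\mathbf a$. Such a database can be guessed and checked in exponential time, along with the homomorphism from $\mathcal P$. ∎

## 4 Expressibility in DL-Lite: Undecidability

Lemma 4 places the input in the mappings and uses many disjuncts. For DL-Lite$_\mathcal R$, we give a direct construction that needs neither.

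**Theorem 6.** *There is a fixed OBDA specification $\mathcal S$, with a DL-Lite$_\mathcal R$-ontology and only mappings of the form $R(\mathbf x)\to R(\mathbf x)$, in which CQ-expressibility is r.e.-complete. This holds already for unions of two rooted path-shaped CQs. No computable function bounds the size of their smallest CQ realizations.*

Two disjuncts are optimal, since with one the problem is in $\Pi^p_2$ by LMS. The idea is that each disjunct generates a tree of stack contents, so that the product contains the configuration graph of a machine with two stacks. A realization then has to spell out a halting computation. As there is no third factor to hold a finite control, we use machines without states.

Let $\Lambda$ be a finite alphabet with a bottom symbol $\#$. A *stack* is a word in $\#(\Lambda\setminus\{\#\})^*$, and its *top* is its last letter. An *action* is "pop" or "push $c$" with $c\neq\#$. A *stack machine* assigns a pair of actions to some of the pairs $\pi=(\pi_1,\pi_2)\in\Lambda^2$, where the $i$-th action is not pop if $\pi_i=\#$. The remaining pairs are *final*.

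A *configuration* is a pair of stacks. It is final if its pair of tops is. Otherwise, it has a unique successor, obtained by executing both actions. The machine *halts* if it reaches a final configuration.

**Lemma 7.** *There is a stack machine with $0,1,\square,\rhd\in\Lambda$ such that the set of words $w\in\{0,1\}^*$ for which it halts from $(\#,\ \#w\square\rhd)$ is r.e.-complete.*

The proof is in the appendix. Fix this machine. The ontology $\mathcal O$ contains the following inclusions, for all $i\in\{1,2\}$, $a\in\Lambda$, and $c\in\Lambda\setminus\{\#\}$:

1. $T^i_a\sqsubseteq\exists g^i_{a,c}$, $\ \exists g^i_{a,c}\sqsubseteq T^i_a$, and $\exists(g^i_{a,c})^-\sqsubseteq T^i_c$;
2. $g^i_{a,c}\sqsubseteq r_\pi$ if $\pi_i=a$ and the $i$-th action for $\pi$ is push $c$;
3. $g^i_{a,c}\sqsubseteq r_\pi^-$ if $\pi_i=c$ and the $i$-th action for $\pi$ is pop;
4. $T^i_a\sqsubseteq H_\pi$ if $\pi$ is final and $\pi_i=a$;
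5. $G_j\sqsubseteq\exists e_j$ and $e_j\sqsubseteq e$, for $j\in\{0,1,2\}$;
6. $\exists e_1^-\sqsubseteq T^1_\#$ and $e_2\sqsubseteq g^2_{\square,\rhd}$;
7. $\exists e_0^-\sqsubseteq\exists f$, and $f\sqsubseteq r_\pi$ and $f\sqsubseteq r_\pi^-$ for all non-final $\pi$.

Informally, $G_1$ and $G_2$ give access to the two stacks. The concept name $G_0$ gives access to a single edge on which every computation can be imitated, but none can halt.

The source schema consists of $G_0,G_1,G_2$ and all $g^2_{a,c}$. The mappings copy these relations, so $\mathbf M(D)=D$. For $w\in\{0,1\}^*$, let $v=\#w\square=a_0\cdots a_n$ and define, with $y_n=x$,
$$p_w(x)=\exists y_0\cdots y_{n-1}\bigwedge_{j<n}g^2_{a_j,a_{j+1}}(y_j,y_{j+1}),$$
$$q_w(x)=(p_w(x)\wedge G_1(x))\vee(p_w(x)\wedge G_2(x)).$$

For $i\in\{1,2\}$, let $\mathcal W_i$ be the interpretation whose elements are all stacks and in which

- $T^i_a$ holds at the stacks $u$ with top $a$, and $g^i_{a,c}$ links each such $u$ to $uc$;
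- for non-final $\pi$, the role $r_\pi$ links each stack with top $\pi_i$ to the result of the $i$-th action for $\pi$;
- for final $\pi$, the concept name $H_\pi$ holds at the stacks with top $\pi_i$.

All other names are empty. Then $\mathcal W_i$ is a model of $\mathcal O$, and it has the following property.

$(*)$ Let $\mathcal J$ be a model of $\mathcal O$. Let $h$ map the non-empty prefixes of some stack to $\mathcal J$, preserving the $g^i$-edges between them and sending $\#$ to an instance of $T^i_\#$. Then $h$ extends to a homomorphism from $\mathcal W_i$ to $\mathcal J$.

Indeed, Inclusions 1 allow us to extend $h$ one letter at a time, and Inclusions 2 to 4 supply the remaining facts. For stacks other than $\#$, the condition on $h(\#)$ follows from Inclusions 1.

**Lemma 8.** *If the machine halts from $(\#,v\rhd)$, then $q_w$ is CQ-expressible.*

*Proof.* Let $\pi^0,\dots,\pi^m$ be the pairs of tops along the computation. Put
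$$q_t(x)=p_w(x)\wedge\exists z_0\cdots z_m\Big(e(x,z_0)\wedge\bigwedge_{j<m}r_{\pi^j}(z_j,z_{j+1})\wedge H_{\pi^m}(z_m)\Big).$$

For completeness, let $\mathcal J$ be a model of $\mathcal O$ that satisfies $p_w(a)$ and $G_i(a)$, with $i\in\{1,2\}$. Let $d$ be an $e_i$-successor of $a$. By Inclusions 6 and $(*)$, there is a homomorphism from $\mathcal W_i$ to $\mathcal J$ that sends the $i$-th initial stack to $d$. For $i=2$, this uses the match of $p_w$. We obtain a match of $q_t$ by sending $z_j$ to the image of the $i$-th stack after $j$ steps.

For soundness, consider the model $\mathcal U$ obtained by chasing $D$ with $\mathcal O$, using fresh elements for existential restrictions. Assume that $q_t\to(\mathcal U,a)$. Every $g^2$-edge that is not in $D$ ends in a fresh element. Following the path backwards from $a$, we see that $p_w(a)$ holds in $D$.

Suppose that neither $G_1(a)$ nor $G_2(a)$ is in $D$. Since no $G_j$ is ever derived, $z_0$ is mapped to a fresh $e_0$-successor $d$ of $a$. Let $d'$ be the $f$-successor of $d$. All $r_\pi$-edges that touch $d$ or $d'$ run between these two elements, and neither satisfies any $H_\pi$. So $z_m$ has no possible image, a contradiction. Hence $a\in\mathsf{ans}_{q_w}(D)$. ∎

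**Lemma 9.** *If the machine does not halt from $(\#,v\rhd)$, then $q_w$ is not CQ-expressible.*

*Proof.* Let $q_t$ be a complete CQ. We define two models of $\mathcal O$.

- $\mathcal I_1$ is the disjoint union of $\mathcal W_2$ and $\mathcal W_1$, extended with $G_1(v)$, $e_1(v,\#)$, and $e(v,\#)$, where $v$ is taken from $\mathcal W_2$ and $\#$ from $\mathcal W_1$.
- $\mathcal I_2$ is $\mathcal W_2$, extended with $G_2(v)$, $e_2(v,v\rhd)$, and $e(v,v\rhd)$.

The $i$-th disjunct of $q_w$ is contained in $\mathcal I_i$, with $x=v$. Completeness thus gives $q_t\to(\mathcal I_1\times\mathcal I_2,(v,v))$.

This product is the disjoint union of $\mathcal W_2\times\mathcal W_2$ and $\mathcal W_1\times\mathcal W_2$, plus one $e$-edge from $(v,v)$ to the initial configuration $(\#,v\rhd)$. The part $\mathcal W_1\times\mathcal W_2$ is exactly the configuration graph. A configuration with tops $\pi$ satisfies $H_\pi$ if it is final and has an $r_\pi$-edge to its successor if it is not, and there are no other facts.

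Let $C$ be the set of configurations from which the machine does not halt. It contains the initial configuration and no final one. By determinism, no $r_\pi$-edge enters or leaves $C$.

Let $D$ consist of the atoms of $p_w$, with $x$ read as a constant $a$, and of the facts $G_0(a)$ and $G_1(b)$, with $b$ fresh. Then $a\notin\mathsf{ans}_{q_w}(D)$. Let $\mathcal J$ be any model of $D$ and $\mathcal O$. Choose an $e_0$-successor $d$ of $a$ and an $f$-successor $d'$ of $d$. We map $\mathcal I_1\times\mathcal I_2$ to $\mathcal J$ as follows.

- Project $\mathcal W_2\times\mathcal W_2$ to $\mathcal W_2$, and apply $(*)$ so that $v$ goes to $a$.
- Project the configurations outside $C$ to $\mathcal W_1$, and apply $(*)$ at an $e_1$-successor of $b$.
- Send a configuration in $C$ to $d$ if its first stack has odd length, and to $d'$ otherwise.

Every step changes the length of the first stack by one, so the edges inside $C$ are preserved by Inclusions 7. The $e$-edge is sent to $(a,d)$. We thus have a homomorphism, and $q_t\to(\mathcal J,a)$. As $\mathcal J$ was arbitrary, $q_t$ is not sound. ∎

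Lemmas 7 to 9 give r.e.-hardness. Since verification is decidable by LMS, the problem is r.e., and a computable size bound would make it decidable. This proves Theorem 6.

Undecidability persists if target queries may only use names from the heads of mappings. It suffices to add mappings with body $G_1(x)\wedge Z(x)$, for a fresh $Z$, and heads $e(x,x)$, $r_\pi(x,x)$, and $H_\pi(x)$. The proof of Lemma 8 is unaffected, and that of Lemma 9 uses no $Z$-facts.

We next show that a number restriction can hide the union inside a single CQ, by distinguishing whether two variables have the same value.

**Theorem 10.** *Under the unique name assumption, there is a fixed OBDA specification in which CQ-expressibility of rooted CQs is undecidable, and whose ontology consists of DL-Lite$_\mathcal R$-inclusions and one inclusion $({\geq}2\,t)\sqsubseteq A$. The role $t$ occurs in no role inclusion.*

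*Proof.* Let $\mathcal O'=\mathcal O\cup\{({\geq}2\,t)\sqsubseteq G_2,\ G_0\sqsubseteq\exists t\}$. Replace the source relations $G_1,G_2$ and their mappings by a ternary relation $K$ with the mappings
$$K(x,y,z)\to t(x,y),\qquad K(x,y,z)\to t(x,z),\qquad K(x,y,y)\to G_1(x).$$
The source query is $p_w(x)\wedge\exists y\exists z\,K(x,y,z)$.

Assume that the machine halts, and take $q_t$ from Lemma 8. It is complete because $K(a,b,c)$ entails $G_1(a)$ if $b=c$, and $G_2(a)$ otherwise. For soundness, add $G_2$ to all constants that have two $t$-successors in the ABox, and chase with $\mathcal O$. Then give a fresh $t$-successor to each instance of $G_0$ that has none. The result is a model of $\mathcal O'$. As before, a match of $q_t$ at $a$ implies that $p_w(a)$ holds in the database and that $a$ satisfies $G_1$ or $G_2$. Either requires a fact $K(a,b,c)$.

If the machine does not halt, we follow the proof of Lemma 9. Give $v$ one fresh $t$-successor $b$ in $\mathcal I_1$, and two fresh $t$-successors $b,c$ in $\mathcal I_2$. We obtain models of $\mathcal O'$ and of the ABoxes produced by $p_w(v)\wedge K(v,b,b)$ and $p_w(v)\wedge K(v,b,c)$, respectively. The only new facts in the product are $t$-edges from $(v,v)$ to otherwise isolated elements. In $D$, replace $G_1(b)$ by $K(b,c,c)$. The new edges can then be mapped to a $t$-edge leaving $a$, which exists because of $G_0(a)$. ∎

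## 5 Expressibility in $\mathcal{ELH}$: Upper Bound

Without inverse roles, all factors of the product move away from their ABoxes in the same direction. We show that this restores decidability.

**Theorem 11.** *For $\mathcal{ELH}$-ontologies, UCQ-to-CQ expressibility is in 2ExpTime. Every CQ-expressible UCQ has a CQ realization of at most triple exponential size.*

Fix $\mathcal S$ and $q_s$ as in Section 3. Here, "exponential" means $2^{p(n)}$, with $p$ a polynomial and $n$ the size of the input. We first decompose $\mathcal P$ into a tree of exponential width. We then express the certain answers to its finite parts in Datalog, and finally show that the soundness of these parts stabilizes.

When testing soundness, we may ignore databases with an empty ABox. This only matters for Boolean $q_s$, in which case we add a mapping $Z(x)\to Z'(x)$ with fresh names. Complete CQs do not mention $Z'$, so the realizations are unchanged, and a $Z$-fact can be added to any counterexample.

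*The shape of the product.* Let $\Gamma$ be the set of subconcepts of $\mathcal O$ of the form $\gamma=\exists r_\gamma.C_\gamma$. Given an ABox $\mathcal A$, say that $\gamma$ *follows* a constant $a$ if $\mathcal A,\mathcal O\models\gamma(a)$. Say that $\gamma'$ *follows* $\gamma$ if $\mathcal O\models C_\gamma\sqsubseteq\gamma'$.

We use the standard universal model, see for example (Lutz, Toman, and Wolter 2009). Its elements are the words $a\gamma_1\cdots\gamma_j$ in which each letter follows the previous one. They are *anonymous* if $j>0$. Its facts are the entailed facts about constants, the facts $A(d\gamma)$ with $\mathcal O\models C_\gamma\sqsubseteq A$, and the facts $r(d,d\gamma)$ with $\mathcal O\models r_\gamma\sqsubseteq r$.

The *address* of an element $(a_1w_1,\dots,a_kw_k)$ of $\mathcal P$ is $(w_1,\dots,w_k)$. The elements with a given address form its *bag*, which we identify with the set of their tuples $(a_1,\dots,a_k)$. The addresses form a tree with root $(\varepsilon,\dots,\varepsilon)$, where the parent is obtained by deleting the last letter of every non-empty $w_i$. Every edge of $\mathcal P$ lies inside the root bag or leads from a bag to the bag of a child. The size of bags and the number of children are at most exponential.

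The *type* $\tau$ of an address consists of its bag and of the last letters of the $w_i$, with $\varepsilon$ for empty words. By definition of the universal models, the type determines the concept names in the bag, the types of the children, and the edges to their bags. So the part of $\mathcal P$ that consists of a bag and the $m$ levels below it depends only on $\tau$ and $m$. We call it $\mathcal P(\tau,m)$. We apply Theorem 3 with $\mathcal P_m=\mathcal P(\tau_0,m)$, where $\tau_0$ is the type of the root.

*A Datalog program.* Let $D$ be a source database and $\mathcal U=\mathcal U(\mathbf M(D))$. The usual ABox completion gives a Datalog program $\Pi_0$ over $\mathbf S$, of exponential size, with the following predicates (its rules are listed in the appendix):

- $\widehat C$ and $\widehat r$ hold for the constants and pairs of constants of $\mathbf M(D)$ at which $C$ and $r$ are entailed. Here $C$ ranges over $\top$, the concept names in $\mathbf M$, and the subconcepts of $\mathcal O$.
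- The nullary predicate $E_\gamma$ holds iff some element of $\mathcal U$ ends in $\gamma$.

A *pattern* $\lambda$ for a type with bag $B$ is a partition of $B$ in which each class is either *named*, or *anonymous* and marked with a letter from $\Gamma$. We fix an order on the named classes. We add predicates $X^m_{\tau,\lambda}$, for $\tau\neq\tau_0$ and $m\geq0$, that have one argument for each named class. We also add predicates $\mathsf{Goal}^m$, for $m\geq1$, that have the arity of $q_s$.

To obtain a rule for $X^{m+1}_{\tau,\lambda}$, choose a pattern $\lambda'$ for the type $\tau'$ of each child. Let $Q$ be the quotient of $\mathcal P(\tau,1)$ by $\lambda$ and these patterns. The choice is *admissible* if every anonymous class $v$, with letter $\gamma$, satisfies the following in $Q$:

- (a) $\mathcal O\models C_\gamma\sqsubseteq A$ for all facts $A(v)$, and $\mathcal O\models r_\gamma\sqsubseteq r$ for all facts $r(u,v)$;
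- (b) $v$ has at most one predecessor and lies on no directed cycle;
- (c) every successor of $v$ is anonymous, with a letter that follows $\gamma$.

Each admissible choice gives a rule with a variable $x_u$ for each named class $u$. The head lists the variables for $\lambda$. The body consists of

- $\widehat\top(x_u)$ for each named class $u$;
- $\widehat A(x_u)$ and $\widehat r(x_u,x_v)$ for all facts $A(u)$ and $r(u,v)$ of $Q$ on named classes;
- $\widehat\gamma(x_u)$ if the named class $u$ has a successor with letter $\gamma$;
- $E_\gamma$ for each letter $\gamma$ that marks a class;
- for each child, $X^m_{\tau',\lambda'}$ applied to the variables for $\lambda'$.

The rule for $X^0_{\tau,\lambda}$ is defined in the same way from $\mathcal P(\tau,0)$, with no children. The rules for $\mathsf{Goal}^{m+1}$ are defined in the same way from $\mathcal P(\tau_0,1)$. They use any pattern for $\tau_0$ in which the classes of $\mathbf p$ are named, and their heads list the variables for $\mathbf p$.

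For each $m$, there are at most double exponentially many rules, each of at most exponential size.

**Lemma 12.** *On every database $D$ with $\mathbf M(D)\neq\emptyset$, $\mathsf{Goal}^m(\mathbf c)$ is derived iff $\mathbf c$ is a certain answer to the CQ $(\mathcal P_m,\mathbf p)$. Moreover, on every database, $X^{m+1}_{\tau,\lambda}(\mathbf c)$ implies $X^m_{\tau,\lambda}(\mathbf c)$.*

*Stabilization.* Following Chaudhuri and Vardi (1997), we record which parts of $q_s$ a database satisfies. An *$\ell$-piece* is a pair $(F,g)$, where $F$ is a set of atoms from one disjunct of $q_s$ and $g$ is a partial function from the variables of $F$ to $\{1,\dots,\ell\}$. It *holds* in $(D,\mathbf c)$ if some homomorphism from $F$ to $D$ sends each $y\in\mathsf{dom}(g)$ to $c_{g(y)}$.

An *$\ell$-profile* $(\approx,\Phi)$ consists of an equivalence relation on $\{1,\dots,\ell\}$ and a set of $\ell$-pieces. Let $\approx_{\mathbf c}$ relate the positions at which $\mathbf c$ has equal entries. Then $(D,\mathbf c)$ *fits* the profile if ${\approx}={\approx_{\mathbf c}}$ and $\Phi$ contains all pieces that hold in $(D,\mathbf c)$. For a predicate $X$, let $\mathsf{Prof}(X)$ be the set of profiles fitted by some $(D,\mathbf c)$ such that $X(\mathbf c)$ is derived on $D$.

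It is crucial that there are at most $2^{|q_s|}(\ell+1)^{|q_s|}$ pieces. This number is exponential even though the arity $\ell$ is exponential. So there are only double exponentially many profiles.

**Lemma 13.** *Let $\rho$ be a ground instance of a rule, with head $X(\mathbf c)$ and non-source body atoms $X_1(\mathbf c_1),\dots,X_t(\mathbf c_t)$. From $\rho$ and sets of pieces $\Phi_1,\dots,\Phi_t$, one can compute in exponential time a set of pieces $\rho(\Phi_1,\dots,\Phi_t)$ such that the sets $\mathsf{Prof}(\cdot)$ are the least sets with the following property, for all $\rho$:*

*if $(\approx_{\mathbf c_j},\Phi_j)\in\mathsf{Prof}(X_j)$ for all $j$ and $\Phi\supseteq\rho(\Phi_1,\dots,\Phi_t)$, then $(\approx_{\mathbf c},\Phi)\in\mathsf{Prof}(X)$.*

We can now prove Theorem 11. Up to renaming, a rule has at most double exponentially many ground instances. The same bound applies to the choices of profiles for its body. We can thus compute the profiles of all predicates of $\Pi_0$ by saturation, in double exponential time. Let
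$$R_m=\{(\tau,\lambda,\omega)\mid\omega\in\mathsf{Prof}(X^m_{\tau,\lambda})\}.$$
By Lemma 13, $R_0$ is computable in double exponential time. Both $R_{m+1}$ and $\mathsf{Prof}(\mathsf{Goal}^{m+1})$ are obtained from $R_m$ within the same bound, by functions that do not depend on $m$. By Lemma 12, $R_{m+1}\subseteq R_m$. The sequence is therefore constant from some $N\leq|R_0|$ on, and
$$\mathsf{Prof}(\mathsf{Goal}^m)=\mathsf{Prof}(\mathsf{Goal}^{N+1})\quad\text{for all }m>N.$$

Let $g_i$ send each answer variable of $q_i$ to its first position in $\mathbf x_i$. Call a profile $(\approx,\Phi)$ *accepting* if ${\approx_{\mathbf x_i}}\subseteq{\approx}$ and $(q_i,g_i)\in\Phi$ for some $i$. Then $\mathbf c\in\mathsf{ans}_{q_s}(D)$ iff all profiles fitted by $(D,\mathbf c)$ are accepting. By Lemma 12, $(\mathcal P_m,\mathbf p)$ is sound iff all profiles in $\mathsf{Prof}(\mathsf{Goal}^m)$ are accepting.

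Soundness is preserved when $m$ grows. By Theorem 3, $q_s$ is thus CQ-expressible iff $(\mathcal P_{N+1},\mathbf p)$ is sound. Since $N$ is at most double exponential, we can decide this in double exponential time. Finally, $\mathcal P_{N+1}$ has depth at most $N+1$, exponential branching, and bags of exponential size, so its size is at most triple exponential. ∎

## 6 Expressibility in $\mathcal{EL}$ and $\mathcal{ELI}$: Lower Bounds

We show that both bounds in Theorem 11 are attained by the $\mathcal{EL}$-ontology
$$\mathcal O_1=\{\,A\sqsubseteq\exists s.(B_{-1}\sqcap B_0\sqcap B_1\sqcap\exists r_0.A\sqcap\exists r_1.A)\,\}.$$

**Theorem 14.** *For specifications with ontology $\mathcal O_1$,*

1. *UCQ-to-CQ expressibility is 2ExpTime-hard;*
2. *for each $n$, there are a specification and a CQ-expressible UCQ, both of size polynomial in $n$, such that every CQ realization has at least $2^{2^{2^n}}$ variables.*

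*Both statements hold for Boolean queries.*

We apply Lemma 4. The ontology supplies an infinite binary tree, and the familiar product of prime cycles places a tape of exponential length at each of its nodes.

Let $p_1,\dots,p_n$ be the first $n$ odd primes, and let $N\geq3^n$ be their product. Put $\mathcal A_0=\{A(a),I_0(a),\dots,I_n(a)\}$. For $1\leq l\leq n$, the ABox $\mathcal A_l$ has the constants $j$ and $(j,\delta)$, for $j\in\mathbb Z_{p_l}$ and $\delta\in\{-1,0,1\}$. Its facts are
$$s(j,(j,\delta)),\qquad B_\delta((j,\delta)),\qquad r_i((j,\delta),j+\delta)\ \text{ for }i\in\{0,1\},$$
together with $I_0(0)$, the facts $I_l(j)$ for $j\neq0$, and the facts $I_{l'}(j)$ for all $j$ and all $l'\notin\{0,l\}$.

Let $\mathcal P=\prod_{l=0}^n\mathcal U(\mathcal A_l)$, where $\mathcal U(\mathcal A_l)=\mathcal A_l$ for $l\geq1$. Identify $\prod_l\mathbb Z_{p_l}$ with $\mathbb Z_N$. Apart from isolated elements, $\mathcal P$ consists of *cells* $(u,j)$ and *relays* $(u,j,\boldsymbol\delta)$, with $u\in\{0,1\}^*$, $j\in\mathbb Z_N$, and $\boldsymbol\delta\in\{-1,0,1\}^n$. Its facts are as follows.

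- The relay $(u,j,\boldsymbol\delta)$ has an $s$-edge from $(u,j)$ and an $r_i$-edge to $(ui,j+\boldsymbol\delta)$.
- It satisfies $B_\delta$ iff $\boldsymbol\delta=(\delta,\dots,\delta)$. In this case, $j+\boldsymbol\delta$ is $j+\delta$ in $\mathbb Z_N$.
- $I_0$ holds exactly at $(\varepsilon,0)$. For $l\geq1$, $I_l$ holds exactly at the cells $(\varepsilon,j)$ with $p_l\nmid j$.

For a non-empty prefix-closed set $Y\subseteq\{0,1\}^*$, let $\mathcal P_Y$ be $\mathcal P$ without the cells and relays whose word $u$ is outside $Y$.

A *branching machine* works on the circular tape $\mathbb Z_N$. A *move* consists of a new state, a symbol to be written, and a direction in $\{-1,0,1\}$. For each state $z$ and tape symbol $c$, the machine has a set $\Delta(z,c)$ of pairs of moves. A *run on $Y$* assigns to each $u\in Y$ a configuration and a pair $(m_0,m_1)\in\Delta(z,c)$, where $z$ is the current state and $c$ the scanned symbol. At $\varepsilon$, the tape is blank and the head is at position $0$ in the initial state $z_0$. The configuration at $ui\in Y$ results from that at $u$ by the move $m_i$.

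We encode such a machine as a finite interpretation $\mathcal T$. A *value* is a tape symbol or a *head value* $(c,z,d,m_0,m_1)$, where $(m_0,m_1)\in\Delta(z,c)$ and $d\in\{-1,0,1\}$ records the direction in which the head arrived. Let $V_{i,\delta}$ contain the pairs $(t,t')$ of values that satisfy two conditions:

- (V1) $t'$ is a head value with arrival direction $\delta$ iff $t$ is a head value whose move $m_i$ has direction $\delta$. In this case, $t'$ has the state of $m_i$.
- (V2) If $\delta=0$, then the tape symbol of $t'$ is the one written by $m_i$ if $t$ is a head value, and is $t$ otherwise.

The elements of $\mathcal T$ are the values $t$, the pairs $(t,\delta)$, and an element $*$. For all $t$, $\delta$, and $i$, it has the facts
$$s(t,(t,\delta)),\qquad B_\delta((t,\delta)),\qquad s(t,*),\qquad r_i(*,t),$$
and it has $r_i((t,\delta),t')$ whenever $(t,t')\in V_{i,\delta}$. Moreover, $I_0$ holds at the head values $(\square,z_0,0,m_0,m_1)$, and $I_1,\dots,I_n$ hold at the blank $\square$. Since $A$ is empty, $\mathcal T$ is a model of $\mathcal O_1$.

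**Lemma 15.** *$\mathcal P_Y\to\mathcal T$ iff the machine has a run on $Y$.*

*Proof.* A homomorphism sends cells to values, since only values have $s$-successors. If a cell is sent to $t$, then its $B_\delta$-relay is sent to $(t,\delta)$. Relays without a concept name can always be sent to $*$. So a homomorphism exists iff the cells can be given values such that row $\varepsilon$ describes the initial configuration and the values of $(u,j)$ and $(ui,j+\delta)$ are in $V_{i,\delta}$ whenever $ui\in Y$.

Every run yields such values. Conversely, assume that row $u$ has exactly one head value, at position $j$, and that its move $m_i$ has direction $d$. By (V1), row $ui$ has a head value at $j+d$, with the correct state. It has no other, since a head value at $j'$ with arrival direction $\delta$ forces $j'-\delta=j$ and $\delta=d$. By (V2), the tape is updated correctly. By induction, the rows form a run. ∎

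*Proof of Theorem 14.* For Point 1, we use that 2ExpTime is alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). Take an exponentially space bounded alternating Turing machine with binary branching that halts on all paths. Given an input, choose $n$ polynomial in its length so that $N$ exceeds the space used.

The branching machine writes the input on the tape and then simulates the alternating machine. Existential states offer the pair $(m,m)$ for each available move $m$. Universal states offer the single pair of their two moves. Accepting states offer a pair of idle moves, and rejecting states offer nothing. There is a run on $\{0,1\}^*$ iff the input is accepted. By Lemmas 4 and 15, the resulting UCQ is CQ-expressible iff the input is rejected. This suffices, as 2ExpTime is closed under complement.

For Point 2, take a deterministic machine of size polynomial in $n$ that marks off $2^n$ cells, counts through all their binary values, and stops. It makes some number $L\geq2^{2^n}$ of steps and uses space $O(2^n)$, so $n+O(1)$ primes suffice.

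Add a state in which the machine idles forever, and let $m^*$ be a move into that state. Where the deterministic machine makes the move $m$, offer the two pairs $(m,m^*)$ and $(m^*,m)$. Where it stops, offer nothing.

In any run on $\{0,1\}^*$, one branch would follow the deterministic computation and get stuck at depth $L$. So there is no such run, and the UCQ from Lemma 4 is CQ-expressible.

For $u\in\{0,1\}^L$, let $Y_u$ be the set of words that do not have $u$ as a prefix. Steering the computation along $u$ gives a run on $Y_u$, so $\mathcal P_{Y_u}\to\mathcal T$. Now let $q_t$ be a CQ realization, and fix a homomorphism from $q_t$ to $\mathcal P$. Since $q_t\not\to\mathcal T$, its image lies in no $\mathcal P_{Y_u}$. For each of the $2^L$ words $u$, the image thus contains an element whose word has prefix $u$. These elements are distinct. ∎

The proof also shows that, under $\mathcal O_1$, it is 2ExpTime-hard to decide whether some Boolean CQ is entailed by each of several given ABoxes and not by a further one. This appears to be at odds with the coNExpTime upper bound that, to our knowledge, is reported for QBE with CQs in Horn-$\mathcal{ALC}$ (Gutiérrez-Basulto, Jung, and Sabellek 2018). We have not re-examined that proof and do not rely on it.

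Finally, Theorem 11 cannot be extended to inverse roles, even without role inclusions.

**Theorem 16.** *There is a fixed $\mathcal{ELI}$-ontology for which UCQ-to-CQ expressibility is undecidable and the size of smallest CQ realizations has no computable bound.*

*Proof.* For $i\in\mathbb Z_3$, take the inclusions
$$A_i\sqsubseteq X_i\sqcap Y_0\sqcap Y_1\sqcap Y_2\sqcap\exists r.\exists r^-.A_{i+1},$$
$$B_i\sqsubseteq Y_i\sqcap X_0\sqcap X_1\sqcap X_2\sqcap\exists r.\exists r^-.B_{i+1}.$$
The universal models of $\{A_0(a)\}$ and $\{B_0(b)\}$ are infinite zigzag paths. Their product $\mathcal P$ contains the points $(m,n)\in\mathbb N^2$, labeled with $X_{m\bmod3}$ and $Y_{n\bmod3}$. For each unit square, it contains an element with $r$-edges from the four corners. All other elements are isolated.

Given a non-empty finite set of Wang tiles, let $\mathcal T$ have an element $(t,i,j)$, labeled with $X_i$ and $Y_j$, for each tile $t$ and all $i,j\in\mathbb Z_3$. For all $i,j$ and each correctly tiled block $(t_{\alpha\beta})_{\alpha,\beta\in\{0,1\}}$, add an element with $r$-edges from the four elements $(t_{\alpha\beta},i+\alpha,j+\beta)$. All $A_i$ and $B_i$ are empty, so $\mathcal T$ is a model.

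The labels determine which corner of a square is mapped to which corner of a block. Hence $\mathcal P\to\mathcal T$ iff $\mathbb N^2$ can be tiled, which is undecidable (Berger 1966). Lemma 4 gives the first claim. The second follows since verification is decidable by LMS. ∎

## 7 Conclusion

The small, ontology-independent realizations found by LMS rely on unions in the target language. Without them, expressibility can be undecidable while verification is in $\Pi^p_2$, and smallest realizations can be of triple exponential size under a single $\mathcal{EL}$-inclusion.

Some cases are not settled here. Theorem 6 uses role inclusions, and we have not treated DL-Lite dialects without them. Theorems 14 and 16 use Boolean source queries. In view of the results of LMS, it would be interesting to know whether the complexity in $\mathcal{ELH}$ drops to coNExpTime for rooted ones.

## Appendix

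### A. Proof of Lemma 7

Take a deterministic Turing machine with a two-way infinite tape, blank $\square$, and initial state $z_0$, that moves left or right in every step. Choose it so that halting is r.e.-complete when it is started on the first cell of $\square\square w^R$, where $w^R$ is the reverse of $w$.

The alphabet $\Lambda$ contains $\#$ and the tape symbols, which we call *plain*. It contains symbols $[z,c]$ and $[z,c]'$ for all states $z$ and tape symbols $c$. It also contains a symbol $\langle b\rangle$ for each of the preceding symbols $b\neq\#$. Put $\rhd=[z_0,\square]$.

The first stack holds the left part of the tape and the second the right part, with the two tops adjacent. Between simulated steps, one top is the scanned cell $[z,c]$ and all other symbols are plain. The following rules apply to both orders of the stacks.

0. If the tops are $\langle b\rangle$ and a plain symbol, pop $\langle b\rangle$ and push $b$ on the other stack.

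To *overwrite* a top with $b$ means to pop it and push $\langle b\rangle$ on the other stack. If the symbol uncovered is plain, then Rule 0 puts $b$ in place and restores the other stack.

Let $[z,c]$ be the top of stack $X$, and let $b$ be the top of the other stack $Y$. Assume that the Turing machine has an instruction for $(z,c)$, which writes $c'$ and enters $z'$.

1. If $b$ is plain and the head moves to the side of $X$, pop $[z,c]$ and push it on $Y$.
2. If $b=\#$ and the head moves to the side of $Y$, push $\square$ on $Y$ and $\langle\square\rangle$ on $X$. Together with Rule 0, this adds two blanks to $Y$.
3. If $b$ is a tape symbol and the head moves to the side of $Y$, overwrite $b$ with $[z',b]'$.
4. If $b$ is primed, overwrite $[z,c]$ with $c'$.

There is one further rule.

5. If the tops are a primed symbol and a plain one, overwrite the former with its unprimed version.

These rules concern pairwise different pairs of tops, so they define a stack machine. A step of the Turing machine is simulated by Rules 1 and 2, where needed, followed by Rules 3, 4, and 5. Each of Rules 2 to 5 is followed by Rule 0, which applies because every overwritten symbol lies on a plain one. A final configuration is thus reached iff the Turing machine reaches a pair $(z,c)$ without an instruction. ∎

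### B. The Program $\Pi_0$ and Proof of Lemma 12

For each mapping, $\Pi_0$ contains the mapping with a hat on its head predicate. It also contains rules with the same body and head $\widehat\top(x)$, for each head variable $x$. The remaining rules are:

- $\widehat r(x,y)\to\widehat s(x,y)$ for $r\sqsubseteq s\in\mathcal O$;
- $\widehat r(x,y)\wedge\widehat C(y)\to\widehat\gamma(x)$ for $\gamma=\exists r.C\in\Gamma$;
- $\widehat C_1(x)\wedge\dots\wedge\widehat C_l(x)\to\widehat C(x)$ for distinct $C_1,\dots,C_l$ with $l\geq1$ and $\mathcal O\models C_1\sqcap\dots\sqcap C_l\sqsubseteq C$;
- $\widehat\gamma(x)\to E_{\gamma'}$ if $\gamma'$ is reachable from $\gamma$ by zero or more steps of "follows".

Let $B$ be the bag of $\tau$. A map $h:B\to\mathcal U$ *obeys* $(\lambda,\mathbf c)$ if it is constant on classes, sends the named classes to the constants $\mathbf c$, and sends each class with letter $\gamma$ to an element ending in $\gamma$. Every map $h$ obeys a unique pair in which the classes are exactly the fibers of $h$. We call it the *exact* pair of $h$. We prove the following by induction on $m$.

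- (i) If $X^m_{\tau,\lambda}(\mathbf c)$ is derived, then every $h$ that obeys $(\lambda,\mathbf c)$ extends to a homomorphism $\mathcal P(\tau,m)\to\mathcal U$.
- (ii) If $h:\mathcal P(\tau,m)\to\mathcal U$ is a homomorphism whose restriction to $B$ has the exact pair $(\lambda,\mathbf c)$, then $X^m_{\tau,\lambda}(\mathbf c)$ is derived.

The base case is the same as the induction step, with no children.

For (i), consider the rule instance used and its quotient $Q$. Map the named classes of the children as the instance does. Let $v$ be an anonymous class of a child, with letter $\gamma$. If $v$ has a predecessor $u$, which is unique by (b), put $h(v)=h(u)\gamma$. This element exists by (c) if $u$ is anonymous, and by the atom $\widehat\gamma(x_u)$ if $u$ is named. If $v$ has no predecessor, send it to any element ending in $\gamma$. There is one because of $E_\gamma$.

Facts on named classes are preserved because the body holds. By (c), every other fact is a concept name at an anonymous class or an edge into one, and these are preserved by (a). So $h$ is a homomorphism from $Q$ to $\mathcal U$. The induction hypothesis extends it below each child. The parts below different children are disjoint and have no edges between them.

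For (ii), choose the exact patterns of $h$ on the bags of the children. An anonymous element of $\mathcal U$ has a single predecessor and lies on no directed cycle. The predecessors of an anonymous class all lie in one bag and have the same image, so by exactness they form one class. This gives (b). Conditions (a) and (c) are immediate from the definition of $\mathcal U$. The choice is thus admissible, and the body of its rule holds by the meaning of $\Pi_0$ and the induction hypothesis.

The statement about $\mathsf{Goal}^m$ follows by the same two arguments. The only difference is that the root bag has internal edges and that no map on it is given in advance. We treat its anonymous classes like those of the children, processing predecessors first. This is possible by (b).

Finally, if there is a rule for $X^1_{\tau,\lambda}$, then the rule for $X^0_{\tau,\lambda}$ exists and its body is contained in that of the former. So $X^1_{\tau,\lambda}$ implies $X^0_{\tau,\lambda}$. The rules for all levels $m\geq1$ differ only in their superscripts, so the second statement of the lemma follows by induction. ∎

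### C. Proof of Lemma 13

Let $V$ be the set of constants of $\rho$, and let $D_0$ be the set of source facts in its body. Define $\rho(\Phi_1,\dots,\Phi_t)$ to contain a piece $(F,g)$ iff there are a partition $F=F_0\uplus\dots\uplus F_t$, with empty parts allowed, and a partial map $f$ from the variables of $F$ to $V$ such that

1. $f$ is defined on the variables of $F_0$ and on all variables that occur in two parts;
2. $f(F_0)\subseteq D_0$, and $f(y)=c_{g(y)}$ for all $y\in\mathsf{dom}(g)$;
3. for each $j\geq1$, there is a piece $(F_j,g_j)\in\Phi_j$ such that $g_j$ is defined exactly on the variables $y$ of $F_j$ in $\mathsf{dom}(f)$, and $f(y)$ is the $g_j(y)$-th entry of $\mathbf c_j$.

There are at most $(t+1)^{|q_s|}$ partitions and $(|V|+1)^{|q_s|}$ maps to try, so this set is computable in exponential time.

We first show that the sets $\mathsf{Prof}(\cdot)$ have the stated property. Choose databases $D_j$ on which $X_j(\mathbf c_j)$ is derived and such that $(D_j,\mathbf c_j)$ fits $(\approx_{\mathbf c_j},\Phi_j)$. After renaming constants, $\mathsf{adom}(D_j)$ meets $V$ only in $\mathbf c_j$, and different $D_j$ share only constants from $V$. Then $X(\mathbf c)$ is derived on $D=D_0\cup\dots\cup D_t$.

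Let $h$ witness that a piece $(F,g)$ holds in $(D,\mathbf c)$. Put each atom of $F$ into a part $F_j$ such that its image is in $D_j$. Let $f$ be the restriction of $h$ to the variables with an image in $V$. Conditions 1 to 3 hold, so $(F,g)\in\rho(\Phi_1,\dots,\Phi_t)$. Hence $(D,\mathbf c)$ fits $(\approx_{\mathbf c},\Phi)$ for every $\Phi\supseteq\rho(\Phi_1,\dots,\Phi_t)$.

For minimality, consider any family of sets with the stated property. We show, by induction on the derivation of $X(\mathbf c)$ on a database $D$, that the set for $X$ contains every profile $(\approx_{\mathbf c},\Phi)$ fitted by $(D,\mathbf c)$.

Let $\rho$ be the last rule instance of the derivation, and let $\Phi_j$ be the set of all pieces that hold in $(D,\mathbf c_j)$. By the induction hypothesis, $(\approx_{\mathbf c_j},\Phi_j)$ is in the set for $X_j$. For any piece in $\rho(\Phi_1,\dots,\Phi_t)$, the homomorphisms that witness the pieces $(F_j,g_j)$ agree with $f$ on all shared variables. Together with $f$, they show that the piece holds in $(D,\mathbf c)$. Thus $\rho(\Phi_1,\dots,\Phi_t)\subseteq\Phi$, and $(\approx_{\mathbf c},\Phi)$ is in the set for $X$. ∎
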